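# A Counting Proof of Convergence for a Smoothing Method for the Absolute Value Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Migot, Abdallah and Haddou approximate the absolute value equation by concave programs with a smoothing parameter $r$, a tolerance $g(r)$ and a bound $M$ on the variables. They assume that the equation has a solution within this bound, and that $g(r)\to0$ and $r/g(r)\to0$. We give short proofs of their two theorems under these assumptions: limit points of global minimizers solve the equation, and the distance to the solution set is $O(g(r))$. The first proof counts the large coordinates of a minimizer. The second writes the minimizer as an average of the vertices of one fixed polytope. Neither uses the concavity of the smoothing function or Hoffman's lemma.

**Keywords:** absolute value equation; complementarity; smoothing function; error estimate

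**AMS Subject Classification:** 90C33; 90C26; 65K05

## 1 Introduction

Given $A\in\mathbb R^{N\times N}$ and $b\in\mathbb R^N$, the absolute value equation asks for a vector $x\in\mathbb R^N$ with

$$Ax-|x|=b, \tag{AVE}$$

the absolute value being taken componentwise. Deciding whether such a vector exists is NP-hard [9]. Solvability criteria and numerical methods are surveyed in [5].

Many methods require unique solvability. Among those that do not are the concave minimization method of Mangasarian [8] and the smoothing method of Migot, Abdallah and Haddou [10]. The same smoothing functions are used in different schemes in [1, 11]. The analysis in [10] assumes that (AVE) has a solution within the bound imposed on the variables. It gives a convergence theorem [10, Theorem 3.5], which is the main result, and an error estimate [10, Theorem 4.4]. We know of no other proof of these two theorems.

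Error bounds for (AVE) itself are also known. Zamani and Hladík [15] give explicit ones when the solution is unique for every right-hand side. In general, a local bound follows from Robinson's theorem on polyhedral multifunctions [14]. We do not use these results.

Our purpose is to simplify the proofs of both theorems of [10], with no added hypothesis. The original convergence proof rests on an existence theorem and four lemmas. It uses subadditivity, a perturbed equation and a characterization of complementarity by a limit. The original error estimate applies Hoffman's lemma [6] near a limit point, and treats separately the case where this point has a zero component.

We replace the first argument by a count at a fixed value of the parameter. The variables come in $N$ pairs. The constraints force a large entry in each pair, and the objective value does not allow $N+1$ large entries. Hence each pair also has a small entry. For the error estimate, we add the tolerance as a variable and decompose the minimizer along the vertices of the resulting polytope. The only outside fact needed is that a bounded polyhedron is the convex hull of its finitely many vertices [16, Theorem 1.1 and Proposition 2.2].

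Several ideas are borrowed. Comparing a minimizer with a perturbed solution comes from [10]. Reading the objective as a smoothed count of nonzero entries is usual in sparse optimization [4, 7, 13]. The vertex argument is a standard way to see that linear programs over polytopes have weak sharp minima in the sense of [3]. Our constant $\tau$ is of the same kind as the vertex-facet distance of [2] and the facial distance of [12].

Section 2 recalls the programs and the assumptions. Section 3 proves convergence, and Section 4 proves the error estimate.

## 2 The Concave Minimization Programs for AVE

We write $e=(1,\dots,1)^T$, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Inequalities, $\min$, $\max$ and $|\cdot|$ act entrywise. The solution set of (AVE) is $S$, and $d_S(x)=\inf_{y\in S}\|x-y\|$.

The method writes $x=u-v$ with $u,v\ge0$. We use the identity

$$u+v=|u-v|+2\min(u,v). \tag{1}$$

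In particular, if $\min(u,v)=0$ and $A(u-v)-(u+v)=b$, then $u-v\in S$.

The following assumptions hold throughout the paper.

- **(H1)** $M>0$, and there is $x^*\in S$ with $\|x^*\|\le M$.
- **(H2)** $\theta:\mathbb R_+\to[0,1]$ is continuous and non-decreasing, with $\theta(0)=0$ and $\theta(t)\to1$ as $t\to+\infty$.
- **(H3)** $g(r)>0$ for $r>0$, and $g(r)\to0$ and $r/g(r)\to0$ as $r\searrow0$.

These are the assumptions of [10], except that $\theta$ is also smooth, concave and less than $1$ there. Typical choices are $\theta(t)=t/(1+t)$ or $\theta(t)=1-\exp(-t)$, and $g(r)=r^\alpha$ with $0<\alpha<1$.

For $t\ge0$, let $C(t)$ be the set of $(u,v)\in[0,M]^N\times[0,M]^N$ such that

$$|A(u-v)-(u+v)-b|\le t\,(|A|e+e),\qquad u+v\ge te .$$

The program studied in [10] is

$$\min_{(u,v)\in C(g(r))}\ F_r(u,v):=\sum_{i=1}^N\big(\theta(u_i/r)+\theta(v_i/r)\big)-N. \tag{$P_r$}$$

We denote by $(u^r,v^r)$ an arbitrary global minimizer of $(P_r)$, and set $x^r=u^r-v^r$. The vectors $u^r$ and $v^r$ are not assumed to be complementary.

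## 3 Convergence

Using (H2), fix $c>0$ with $\theta(c)>N/(N+1)$. By (H3), every sufficiently small $r>0$ satisfies

$$2cr\le g(r)\le M. \tag{2}$$

We first bound the optimal value by moving $x^*$ away from the coordinate hyperplanes.

**Lemma 3.1.** *If $g(r)\le M$, then $(P_r)$ has a minimizer, and its optimal value is at most $0$.*

*Proof.* Put $t=g(r)$. Obtain $y$ from $x^*$ by moving each component of absolute value less than $t$ to a nearest point of $\{-t,t\}$. Then $te\le|y|\le Me$ and $|y-x^*|\le te$, so

$$\big|Ay-|y|-b\big|=\big|A(y-x^*)-(|y|-|x^*|)\big|\le t\,(|A|e+e).$$

Hence $(\max(y,0),\max(-y,0))\in C(t)$. This point has only $N$ nonzero entries, so $F_r\le0$ there. The minimum is attained because $C(t)$ is compact and $F_r$ is continuous. □

The next lemma is the count.

**Lemma 3.2.** *If $r$ satisfies (2), then $\min(u_i^r,v_i^r)<cr$ for every $i$.*

*Proof.* Since $u_i^r+v_i^r\ge g(r)\ge2cr$, each of the $N$ pairs has an entry that is at least $cr$. If some pair had two, there would be at least $N+1$ such entries. This would give

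$$F_r(u^r,v^r)\ge(N+1)\,\theta(c)-N>0,$$

contrary to Lemma 3.1. □

We obtain [10, Theorem 3.5], together with an explicit bound on the residual.

**Theorem 3.3.** *Assume (H1)–(H3). For every $r$ satisfying (2),*

$$\big\|Ax^r-|x^r|-b\big\|\le(\|A\|+2)\,g(r).$$

*Consequently, every limit point of $\{x^r\}$ as $r\searrow0$ solves (AVE).*

*Proof.* By (1),

$$Ax^r-|x^r|-b=\big[A(u^r-v^r)-(u^r+v^r)-b\big]+2\min(u^r,v^r).$$

By feasibility, the bracket has norm at most $(\|A\|+1)g(r)$. By Lemma 3.2, the last term has norm at most $2cr\le g(r)$. The statement on limit points follows because $g(r)\to0$ and $x\mapsto Ax-|x|-b$ is continuous. □

**Remark 1.** Some restriction on $r$ is needed in Lemma 3.1, since $C(t)$ is empty for $t>2M$. It does not affect statements about $r\searrow0$. Lemma 3.2 also gives $\min(u_i^r,v_i^r)=O(r)$. This is the bound derived in [10, Proposition 4.2] under the additional hypothesis $\theta(t)\ge t/(1+t)$.

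## 4 Error Estimate

The constraints defining $C(t)$ are linear in $(u,v,t)$ jointly. Therefore

$$Q=\{(u,v,t)\ :\ 0\le t\le M,\ (u,v)\in C(t)\}\subset[0,M]^{2N+1}$$

is a polytope, and it depends only on $A$, $b$ and $M$. By Lemma 3.1, it contains points with $t>0$. Let $\tau$ be the smallest positive number that occurs as a coordinate of a vertex of $Q$.

The following theorem contains [10, Theorem 4.4]. Its constant is the same for all minimizers, and no limit point has to be chosen.

**Theorem 4.1.** *Assume (H1)–(H3). For every $r$ satisfying (2),*

$$d_S(x^r)\le\frac{(N+2)M}{\tau}\,g(r).$$

*Proof.* Let $z=(u^r,v^r,g(r))\in Q$. Mark the last coordinate and, in each pair $(u_i^r,v_i^r)$, the position of a smallest entry. Let $\ell$ be the linear form on $\mathbb R^{2N+1}$ that adds the $N+1$ marked coordinates. By Lemma 3.2 and (2),

$$0<\ell(z)\le g(r)+Ncr\le\tfrac12(N+2)\,g(r).$$

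Write $z$ as a convex combination of vertices of $Q$. At each vertex, either $\ell=0$ or $\ell\ge\tau$. The total weight $\lambda$ of the vertices of the second kind therefore satisfies $0<\lambda\le\ell(z)/\tau$. It remains to show that $d_S(x^r)\le2M\lambda$.

If $\lambda=1$, this follows from $\|x^r-x^*\|\le2M$. Otherwise, grouping the vertices by kind gives

$$z=(1-\lambda)(u',v',t')+\lambda(u'',v'',t''),$$

where both points lie in $Q$ and $\ell(u',v',t')=0$. All marked coordinates of the first point vanish, so $t'=0$ and $\min(u',v')=0$. As $(u',v')\in C(0)$, identity (1) shows that $x'=u'-v'$ belongs to $S$. Finally,

$$\|x^r-x'\|=\lambda\,\|(u''-v'')-(u'-v')\|\le2M\lambda. \qquad\square$$

**Remark 2.** The order $g(r)$ cannot be improved in general. Take $N=1$, $A=0$, $b=0$ and $M=1$. Then $S=\{0\}$, and the constraints force $u^r+v^r=g(r)$. For $r$ satisfying (2), identity (1) and Lemma 3.2 give $g(r)-2cr<|x^r|\le g(r)$. Hence $d_S(x^r)/g(r)\to1$.

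## Conclusion and Perspectives

Under (H1)–(H3), the convergence theorem of [10] follows from one comparison point and one count. The error estimate needs only one more step, a convex combination in a fixed polytope.

Optimality was used only through the inequality $F_r(u^r,v^r)\le0$. Theorems 3.3 and 4.1 therefore hold for all feasible points with nonpositive objective value, a condition that can be checked on the output of a local solver. We do not claim that such a solver finds these points, nor that $\tau$ can be computed efficiently. It would be useful to identify classes of matrices for which either is true.

## References

[1] L. Abdallah, M. Haddou, and T. Migot. A sub-additive DC approach to the complementarity problem. *Computational Optimization and Applications*, 73:509–534, 2019.

[2] A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. *Mathematical Programming*, 164:1–27, 2017.

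[3] J. V. Burke and M. C. Ferris. Weak sharp minima in mathematical programming. *SIAM Journal on Control and Optimization*, 31(5):1340–1359, 1993.

[4] M. Haddou and T. Migot. A smoothing method for sparse optimization over polyhedral sets. In *Modelling, Computation and Optimization in Information Systems and Management Sciences*, pages 369–379. Springer, 2015.

[5] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319, 2024.

[6] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[7] O. L. Mangasarian. Machine learning via polyhedral concave minimization. In *Applied Mathematics and Parallel Computing*, pages 175–188. Springer, 1996.

[8] O. L. Mangasarian. Absolute value equation solution via concave minimization. *Optimization Letters*, 1(1):3–8, 2007.

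[9] O. L. Mangasarian. Absolute value programming. *Computational Optimization and Applications*, 36:43–53, 2007.

[10] T. Migot, L. Abdallah, and M. Haddou. Solving absolute value equation using complementarity and smoothing functions. Preprint hal-01217977, whose numbering we follow. Published in *Journal of Computational and Applied Mathematics*, 327:196–207, 2018.

[11] E. H. Osmani, M. Haddou, L. Abdallah, and N. Bensalem. A new approach for solving the linear complementarity problem using smoothing functions. arXiv:2104.13177, 2021.

[12] J. Peña and D. Rodríguez. Polytope conditioning and linear convergence of the Frank–Wolfe algorithm. *Mathematics of Operations Research*, 44(1):1–18, 2019.

[13] F. Rinaldi, F. Schoen, and M. Sciandrone. Concave programming for minimizing the zero-norm over polyhedral sets. *Computational Optimization and Applications*, 46:467–486, 2010.

[14] S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Mathematical Programming Study*, 14:206–214, 1981.

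[15] M. Zamani and M. Hladík. Error bounds and a condition number for the absolute value equations. arXiv:1912.12904, 2019.

[16] G. M. Ziegler. *Lectures on Polytopes*. Graduate Texts in Mathematics 152. Springer, 1995.
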